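# Hamiltonian Monte Carlo on Deep ReLU Networks is Only Half-Order Accurate

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the rejection rate of Hamiltonian Monte Carlo (HMC) depends on depth for wide Bayesian ReLU networks with the He prior. Dinh, Ho and Nguyen showed that the kinks of ReLU reduce the leapfrog integrator from second to first order. We show that depth removes another half order, and no more. Even when the prior is integrated exactly, a unit-time trajectory with step size $\epsilon$ on an infinitely wide network of depth $D$ is rejected with probability $\Theta(\min\{\epsilon D^{5/4},\sqrt{\epsilon D},1\})$. On sufficiently wide networks, every nonresonant tuning needs $\Omega(D/\log^2D)$ gradient evaluations to mix from a warm start, while the same sampler without its gradient steps mixes in $O(1)$ iterations.

## 1 Introduction

The efficiency of HMC rests on the accuracy of its integrator. For smooth targets, leapfrog has global energy error $O(\epsilon^2)$, which permits steps of size $d^{-1/4}$ on $d$-dimensional product distributions (Beskos et al., 2013).

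Dinh, Ho and Nguyen (2024) showed that this accuracy is lost on ReLU networks, where each switch of a neuron causes an error of order $\epsilon$. Using a product of piecewise affine potentials as a proxy for the network, they derived a first-order tuning rule under which HMC still outperforms a random walk. They left open how the number of switches, and with it the rejection rate, depends on the architecture.

This paper asks how far their inefficiency result can be strengthened on actual network posteriors. We find that the first-order law holds only while the rejection rate is below about $D^{-1/4}$. From there until the rate reaches order one, it is proportional to $\sqrt\epsilon$. In this range, long trajectories lose their usual advantage over short ones.

**Our contributions.** We study fully connected networks without biases, with the dataset fixed and the width large.

- We show that a neuron in layer $j$ switches at a rate of order $\sqrt j$ along a random arc in parameter space. The count is therefore superlinear in the number of neurons, unlike the input-space count of Hanin and Rolnick (2019).
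- We identify the infinite-width limit of the energy error, including the feedback of the gradient steps on the trajectory.
- We prove matching upper and lower bounds on the rejection rate, jointly in depth, step size and travel time.
- We prove a mixing lower bound of $\Omega(D/\log^2D)$ gradient evaluations for a posterior that a gradient-free chain samples in $O(1)$ steps.

**Related works.** Anomalous scalings of one-step samplers are known for Laplace targets (Crucinio et al., 2023) and for specially constructed rough targets (Plecháč and Simpson, 2020; Vogrinc and Kendall, 2021). Here the roughness comes from a standard prior. Hron et al. (2022) and Pezzetti et al. (2025) show that width helps after a reparametrization, and Tiwary et al. (2026) prove functional inequalities for wide smooth networks. These works give no lower bounds in the depth. Our mixing proof separates small steps from rejected steps, as in Lee et al. (2021).

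The mechanism is a parameter-space version of the shattered gradients of Balduzzi et al. (2017). We use the kernels of Cho and Saul (2009) and Daniely et al. (2016). Li and Saad (2019) study such kernel recursions under weight perturbations. Liang and Tran-Bach (2020) represent these kernels by the last generation of a branching process, and we extend their representation to its total population. Linearization of wide networks goes back to Jacot et al. (2018) and Allen-Zhu et al. (2019). Our limiting recursion resembles the heat-bath reduction of Zwanzig (1973).

## 2 Hamiltonian Monte Carlo for Deep Networks and Its Rejection Rate

**The posterior.** Fix $a\in[0,1)$ and let $\sigma(z)=\sqrt{2/(1+a^2)}\,\max\{z,az\}$. This is ReLU or leaky ReLU with the scaling of He et al. (2015). A network of depth $D\ge3$ and hidden width $m$ computes
$$z_1=A_1x,\qquad h_j=\sigma(z_j),\qquad z_{j+1}=m^{-1/2}A_{j+1}h_j,$$
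with scalar output $z_D$. The weights $q=(A_1,\dots,A_D)$ have prior $P_0=\mathcal N(0,I)$.

The inputs $x_1,\dots,x_n$ are distinct unit vectors with Gram matrix $G$. Let $f(q)\in\mathbb R^n$ be the vector of outputs. Let $J(q)$ be its backpropagated Jacobian, which is the true Jacobian almost everywhere (Bolte and Pauwels, 2020). The posterior is
$$P(dq)\propto e^{-\Phi(f(q))}P_0(dq).$$
We assume that $\Phi\ge0$ is $C^3$ with bounded second and third derivatives, and that $b\mapsto\Phi(b\mathbf 1)$ is not constant, where $\mathbf 1=(1,\dots,1)^\top$. The square and logistic losses qualify for all labels.

Positive constants $c,C$, and those implicit in $\asymp$, depend only on $a$, the inputs and $\Phi$. Each output has prior variance one, so $\mathbb E_{P_0}\Phi\le C$. Jensen's inequality then gives
$$\mathbb E_{P_0}e^{-\Phi}\ge c,\qquad dP/dP_0\le C.\tag{1}$$

**The integrator.** The Hamiltonian is $H(q,p)=\Phi(f(q))+\frac12\|q\|^2+\frac12\|p\|^2$. Ordinary leapfrog makes an error on the Gaussian prior that grows with the width, whatever the activation. We remove this error by the standard splitting (Beskos et al., 2011; Shahbaba et al., 2014) into kicks and rotations:
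$$\mathsf B_\tau(q,p)=\big(q,\;p-\tau J(q)^\top\nabla\Phi(f(q))\big),$$
$$\mathsf R_t(q,p)=(q\cos t+p\sin t,\;p\cos t-q\sin t).$$
The step $\mathsf B_{\epsilon/2}\mathsf R_\epsilon\mathsf B_{\epsilon/2}$ is leapfrog with two coefficients changed by $O(\epsilon^3)$. The position update uses $\sin\epsilon$, and the prior gradient has weight $\tan(\epsilon/2)$.

An HMC iteration draws $p\sim\mathcal N(0,I)$, takes $L$ steps of size $\epsilon\in(0,3]$, and accepts with probability $\min\{1,e^{-\Delta H}\}$, where $\Delta H$ is the change in $H$. The integrator is reversible and, by Fubini's theorem, preserves volume. Hence the chain is reversible for $P$.

**Rejection rate and tuning.** Write $T=L\epsilon$ for the travel time. With $q\sim P$, define
$$\mathrm{Rej}=\lim_{m\to\infty}\mathbb E\big[1-\min\{1,e^{-\Delta H}\}\big].$$
Proposition 3.3 shows that this limit exists. We call $(\epsilon,L)$ *nonresonant* if
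$$|\sin k\epsilon|\ge\eta:=\tfrac1{25}\min\{\epsilon,D^{-3/2}\}\qquad\text{for }1\le k\le L.$$
Every tuning with $T\le3$ is nonresonant. For comparison, the prior dynamics makes its U-turn at time $\pi$. For any $L\le D$, the excluded step sizes have Lebesgue measure $O(D^{-1/2})$.

## 3 Accuracy and Efficiency of HMC on Deep ReLU Networks

We begin with the number of switches, which reveals the relevant time scale. Throughout, $q_t=q\cos t+p\sin t$. All proofs are in the appendix.

**Proposition 3.1.** *Let $a=0$ and $m\ge\max\{D,C\}$, and let $(q,p)$ be standard Gaussian. Fix an input. Count the zeros of all hidden pre-activations along $q_t$, $0\le t\le T$, at which the preceding layer is nonzero. This count $N$ satisfies $\mathbb EN\asymp TmD^{3/2}$.*

For $T<\pi/2$, homogeneity makes $N$ equal to the count on the segment from $q$ to $q+p\tan T$. When $m=D$, it grows as the power $5/4$ of the number of neurons. Thus the parameter-space analogue of the linear bound, which Dinh, Ho and Nguyen asked about, fails.

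The proposition suggests the following heuristic. The gradient is a sum over paths with one neuron in each layer, and a path is interrupted at rate $\sum_j\sqrt j\asymp D^{3/2}$. When $\epsilon\gg D^{-3/2}$, successive kicks should therefore be almost orthogonal. Each has squared length about $\epsilon^2D$, so the energy error should have variance about $L\epsilon^2D=T\epsilon D$. The rest of the section establishes this.

**The output along a trajectory.** For standard Gaussians $g,g'$ with correlation $s$,
$$\kappa(s):=\mathbb E\,\sigma(g)\sigma(g')=s+\gamma\big(\sqrt{1-s^2}-s\arccos s\big),\qquad\gamma=\frac{(1-a)^2}{\pi(1+a^2)}.$$
The Taylor coefficients of $\kappa$ are the squared Hermite coefficients of $\sigma$. Also $\kappa(1)=1$ and $\kappa'(s)=1-\gamma\arccos s$. So $\kappa$ generates an offspring distribution of mean one.

Let $Y_1=1,Y_2,\dots$ be the corresponding Galton–Watson process, and set $Z_j=Y_1+\dots+Y_j$. With $\circ$ denoting entrywise powers and $G^{\circ0}=\mathbf 1\mathbf 1^\top$, define
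$$M_\nu=\mathbb E\big[1_{\{Z_D=\nu\}}G^{\circ Y_D}\big]\succeq0,\qquad\psi(s)=\sum_\nu M_\nu s^\nu,\qquad K(t)=\psi(\cos t).$$
Conditioning on the children of the root shows that $\psi=\psi_D$, where $\psi_1=sG$ and $\psi_{j+1}=s\,\kappa(\psi_j)$ entrywise. We will see that $K$ is the limiting covariance of $t\mapsto f(q_t)$.

**Lemma 3.2.** *The following hold for $D\ge2$.*

*(a) $\mathbb EZ_D=D$, and for all $x>0$,*
$$\mathbb P(Z_D\ge x)\le Cx^{-2/3},\qquad\Gamma_D(x):=\mathbb E[Z_D;Z_D\ge x]\le CD^{5/2}x^{-1/2}.$$
*For $x\ge D^3$, also $\Gamma_D(x)\ge cD^{5/2}x^{-1/2}$.*

*(b) $K''$ is Lipschitz. With norms taken over one period,*
$$\|K'\|_\infty+\|K''\|_1\le C,\qquad\|K''\|_\infty+\|K'''\|_1\le CD,\qquad\|K'''\|_\infty\le CD^{5/2}.$$
*The Fourier coefficients satisfy $\|\widehat K(\omega)\|\le CD^{5/2}\omega^{-4}$ for $\omega\ne0$.*

**Analysis of the energy error.** Merge adjacent half kicks. The kicks then occur at times $t_k=k\epsilon$, with lengths $\epsilon_0=\epsilon_L=\epsilon/2$ and $\epsilon_k=\epsilon$ otherwise.

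Let $F$ be a centered stationary Gaussian process in $\mathbb R^n$ with covariance $K$. Put $u_k=F(t_k)$ and $v_k=\dot F(t_k)$, where the derivative is taken in mean square. Reweight the law of $F$ by $e^{-\Phi(u_0)}$ and normalize. Define recursively
$$f_k=u_k+\sum_{j<k}K'(t_k-t_j)\rho_j,\qquad r_k=\nabla\Phi(f_k),\qquad\rho_k=\epsilon_kr_k,\tag{2}$$
and set
$$\Delta=\Phi(f_L)-\Phi(f_0)-\sum_{k=0}^L\rho_k\cdot\Big(v_k+\sum_{j<k}K''(t_k-t_j)\rho_j+\tfrac12K''(0)\rho_k\Big).\tag{3}$$

**Proposition 3.3.** *Fix $D$ and $L$, and let $q\sim P$. If $m\to\infty$ and the step size converges to $\epsilon$, then $(f(q),\Delta H)$ converges in law to $(u_0,\Delta)$. Moreover, $\mathbb Ee^{-\Delta}=1$.*

The kicks in (2) depend only on the sampled values $u=(u_k)$. Given $u$, the error $\Delta$ is therefore Gaussian, with a variance that we denote by $\Sigma$. The next lemma shows that the sampled values leave the derivatives $v_k$ largely undetermined.

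**Lemma 3.4.** *Let $\Lambda=\min\{D,\epsilon D^{5/2}\}$ and $\lambda=\min\{T,1\}\,\epsilon\Lambda$. There are a ball $\mathcal B\subset\mathbb R^n$ and a constant $\theta_0>0$, independent of $D,\epsilon,L$, such that $c\le\mathbb P(u_0\in\mathcal B)\le\frac12$ and, for every nonresonant tuning and $0<\theta\le\theta_0$,*
$$\mathbb P\big(u_0\in\mathcal B,\ \Sigma<c\,\theta\lambda\big)\le Ce^{-c/\theta}.$$

This conditional variance accounts for the full order of the rejection rate.

**Theorem 3.5.** *For all $D\ge3$ and all tunings with $D^{-3/2}\le T\le3$,*
$$\mathrm{Rej}\asymp\min\big\{\sqrt T\,\epsilon D^{5/4},\ \sqrt{T\epsilon D},\ 1\big\}.$$

For $T=1$, the three regimes are as follows.

| Step size | Rejection rate | Order in $\epsilon$ |
|---|---|---|
| $\epsilon\le D^{-3/2}$ | $\epsilon D^{5/4}$, at most $D^{-1/4}$ | $1$ |
| $D^{-3/2}\le\epsilon\le D^{-1}$ | $\sqrt{\epsilon D}$ | $1/2$ |
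| $\epsilon\ge D^{-1}$ | constant | $0$ |

**Tuning HMC on deep ReLU networks.** A small constant rejection rate requires $\epsilon\asymp1/(TD)$. The size of a single kick would suggest $\epsilon\asymp D^{-1/2}$, and extrapolating the first-order law would suggest $D^{-5/4}$. At the correct step size, the squared travel time per gradient is $T^2/L=T\epsilon\asymp1/D$, whatever the value of $L$. Our last theorem shows that tolerating more rejections can save at most logarithmic factors.

**Theorem 3.6.**

*(a) For every $D\ge C$ there is $m_0(D)$ with the following property. For every $m\ge m_0(D)$ and every nonresonant tuning, there is an initial law with density at most $C$ relative to $P$ from which HMC remains at total variation distance at least $1/4$ from $P$ after $\ell$ iterations, whenever*
$$\ell L\le cD/\log^2D.$$

*(b) Delete the kicks and take $T=\pi/2$. For all $m$ and $D$, and from every start, the distance after $\ell$ iterations is at most $(1-c)^\ell$.*

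The chain in (b) is the independence sampler, and its bound is classical (Mengersen and Tweedie, 1996). It shows that the cost in (a) is caused by the use of the gradient. Its constant can be exponentially small in $n$, so the comparison concerns depth at fixed data.

## 4 Conclusions and Future Works

On wide and deep ReLU posteriors, the loss of accuracy found by Dinh, Ho and Nguyen deepens from order one to exactly order one half. HMC then pays a nearly linear price in the depth that a gradient-free sampler avoids.

Our results are theoretical and have several limits. The width is taken large before the depth, and we do not quantify $m_0(D)$. Resonant trajectories with $T>3$ and reparametrized samplers are not covered. We also claim no separation from smooth activations, whose gradients may shatter in their own critical regimes. Extending the method to those activations, to residual networks, and to depth proportional to width would be natural next steps.

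## A Appendix

### A.1 Proof of Proposition 3.1

We use the formula of Edelman and Kostlan (1995). For a standard Gaussian vector $g$ and a piecewise smooth curve $\alpha$ on the unit sphere, the expected number of zeros of $g\cdot\alpha(t)$ is the length of $\alpha$ divided by $\pi$.

Condition on the layers below $j$, and let $e(t)=h_{j-1}(t)/\|h_{j-1}(t)\|$, with $h_0=x$. For a neuron in layer $j$, the curve is $\alpha=(e\cos t,e\sin t)$, whose speed is $S_j=(1+\|\dot e\|^2)^{1/2}$. By stationarity, this neuron contributes $(T/\pi)\,\mathbb E[S_j;h_{j-1}\ne0]$, evaluated at $t=0$.

Since $\dot e\perp e$, the vector $A_j(t)e(t)$ and its derivative at zero are $g$ and $S_jg'$ for independent standard Gaussian vectors $g,g'$. Applying ReLU and normalizing gives
$$S_1=1,\qquad S_{j+1}^2=1+\xi_j^2S_j^2,\qquad\xi_j=\chi_{k_j-1}/\chi_{k_j}.$$
Here $k_j\sim\mathrm{Bin}(m,\frac12)$ counts the active neurons. The chi variables are independent given $k_j$, and different layers are independent. Thus
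$$S_j^2=\sum_{i\le j}\Pi_i^2,\qquad\Pi_i=\xi_i\cdots\xi_{j-1}.$$

The chi moments give $\mathbb E[\xi\mid k]=1$ for $k\ge2$ and $\mathbb E[\xi^2\mid k]=(k-1)/(k-2)$ for $k\ge3$. Also $\xi=0$ when $k=1$.

Condition on the $k_i$, and first suppose that all are at least $m/4$. The inequality $S_j\ge j^{-1/2}\sum_i\Pi_i$ gives $\mathbb ES_j\ge\sqrt j$, while $\mathbb ES_j^2\le j(1+C/m)^j\le Cj$. The remaining event has probability at most $De^{-m/8}$. On it, $S_j\le\sum_i\Pi_i$ bounds the conditional contribution by $j$. Hence $\mathbb E[S_j;h_{j-1}\ne0]\asymp\sqrt j$, and we sum over the neurons. ∎

### A.2 Proof of Lemma 3.2

**Part (a).** The offspring mean is one, so $\mathbb EZ_j=j$. For $\delta\in(0,1]$ let $s=1-\delta$ and $e_j=1-\mathbb Es^{Z_j}$, with $e_0=0$. Write $\kappa(1-e)=1-e+g(e)$, where
$$g(e)=\gamma\int_0^e\arccos(1-x)\,dx\asymp e^{3/2}.$$
The recursion $1-e_{j+1}=s\kappa(1-e_j)$ gives
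$$\delta-g(e_j)-\delta e_j\le e_{j+1}-e_j\le\delta-g(e_j).$$
The sequence $e_j$ is nondecreasing, because $Z_j$ is. Hence $e_j\le\min\{j\delta,C\delta^{2/3}\}$. If $D^3\delta\le c_0$ for a small constant $c_0$, the left inequality then gives $e_j\ge j\delta/2$ for $j\le D$.

Let $w_j=\mathbb E[Z_js^{Z_j}]$ and $b_j=j-w_j$. Differentiating the recursion in $s$ gives
$$b_{j+1}=b_j+e_{j+1}+\big(1-s\kappa'(1-e_j)\big)w_j.$$
For $j\ge1$ we have $\delta\le e_j\le1$, so the factor in parentheses is $\asymp\sqrt{e_j}$. Since $w_j\le j$, summing gives $b_j\le Cj^{5/2}\sqrt\delta$. If $D^3\delta\le c_0$, this forces $w_j\ge j/2$ for $j\le D$, and summing again gives $b_D\ge cD^{5/2}\sqrt\delta$.

For $x\ge1$ take $\delta=1/x$. On $\{Z_D\ge x\}$ we have $1-s^{Z_D}\ge\frac12$. Therefore $\mathbb P(Z_D\ge x)\le2e_D$ and $\Gamma_D(x)\le2b_D$. These are the two upper bounds, which are trivial for $x<1$.

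For the lower bound, $1-s^{Z_D}\le\min\{1,\delta Z_D\}$ implies, for every $\delta$,
$$b_D\le\Gamma_D(x)+\delta\int_0^x\Gamma_D(y)\,dy\le\Gamma_D(x)+C\delta D^{5/2}\sqrt x.$$
For $x\ge D^3$ take $\delta=c_1/x$ with $c_1\le c_0$. Then $\Gamma_D(x)\ge(c\sqrt{c_1}-Cc_1)D^{5/2}x^{-1/2}$, and we choose $c_1$ small.

**Part (b).** Direct differentiation and $|\cos t|\le e^{-\sin^2t/2}$ give, for $\nu\ge1$ and $0\le i\le3$,
$$|(\cos^\nu)^{(i)}(t)|\le C\nu^{i/2}e^{-\nu\sin^2t/4},\qquad|(\cos^\nu)'''(t)|\le C\nu^2|\sin t|\,e^{-\nu\sin^2t/4}.\tag{4}$$
Since $\|M_\nu\|\le n\mathbb P(Z_D=\nu)$, the first two bounds follow from $\mathbb E\sqrt{Z_D}\le C$ and $\mathbb EZ_D=D$. In particular, the series for $K'''$ converges in $L^1$.

Now group the degrees into dyadic blocks $[x,2x)$, and use $\mathbb P(Z_D\ge x)\le CD^{5/2}x^{-3/2}$. This gives
$$\|K'''(t)\|\le CD^{5/2}\sum_{x\text{ dyadic}}\sqrt x\,|\sin t|\,e^{-x\sin^2t/4}\le CD^{5/2}.$$
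The Fourier coefficient of $\cos^\nu$ at $\omega$ is a binomial probability, at most $C\nu^{-1/2}e^{-c\omega^2/\nu}$. The same grouping gives
$$\|\widehat K(\omega)\|\le CD^{5/2}\sum_{x\text{ dyadic}}x^{-2}e^{-c\omega^2/x}\le CD^{5/2}\omega^{-4}.\qquad∎$$

### A.3 Proof of Proposition 3.3

Here $D$ is fixed, and $O_{\mathbb P}$ and $o_{\mathbb P}$ refer to $m\to\infty$. Times and kick lengths may depend on $m$, provided that they converge. For $w=(q,p)$ put
$$F_w(t)=f(q_t),\qquad V_w(t)=J(q_t)\dot q_t.$$
In Steps 1–4, $w$ is standard Gaussian.

**Step 1: outputs and their derivatives.** Consider finitely many times and all inputs. Given the earlier layers, the neurons of layer $j+1$ are i.i.d. centered Gaussian with covariance
$$\cos(t-t')\,h_j(t,x)\cdot h_j(t',x')/m.$$
By induction and the law of large numbers, these covariances converge to $\psi_{j+1}(\cos(t-t'))$. So the finite-dimensional laws of $F_w$ converge to those of $F$, before reweighting.

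For each neuron, $(z_j,\dot z_j)$ is conditionally centered Gaussian. We have $\sigma'(z)^2+\sigma'(-z)^2=2$ for $z\ne0$. Almost surely, $z_j=0$ occurs only after an entirely inactive layer, in which case $\dot z_j=0$. Symmetry therefore gives $\mathbb Ez_j^2=1$ and $\mathbb E\dot z_{j+1}^2=1+\mathbb E\dot z_j^2$. Thus $\mathbb E\|J\|_{\mathrm F}^2=nD$. The same conditioning and Jensen's inequality bound the fourth moments of $f$ and $\|J\|$ uniformly in $m$.

The Hermite expansion of $f$ in the weights gives matrices $M_\nu^{(m)}\succeq0$ such that
$$\mathbb Ef(q_t)f(q)^\top=\sum_\nu M^{(m)}_\nu\cos^\nu t,\qquad\mathbb EJ(q_t)J(q)^\top=\sum_\nu\nu M^{(m)}_\nu\cos^{\nu-1}t.$$
The series $\sum_\nu M_\nu^{(m)}s^\nu$ are uniformly bounded on the unit disc and converge to $\psi$ on $[-1,1]$. Hence their coefficients converge. Also $\sum_\nu\nu\operatorname{tr}M_\nu^{(m)}=nD=\sum_\nu\nu\operatorname{tr}M_\nu$, so Scheffé's lemma gives
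$$\sum_\nu\nu\,\|M_\nu^{(m)}-M_\nu\|\to0.\tag{5}$$
The covariance of $F_w$ thus converges to $K$ in $C^2$. Since $V_w$ is the mean-square derivative of $F_w$,
$$\lim_{h\to0}\limsup_{m\to\infty}\mathbb E\Big\|V_w(t)-\frac{F_w(t+h)-F_w(t)}h\Big\|^2=0.\tag{6}$$
Consequently $(F_w,V_w)$ converges to $(F,\dot F)$ in finite-dimensional law.

**Step 2: stability of the Jacobian.** We claim that for every fixed $R$,
$$\sup_{\|\delta\|\le R}\|J(q+\delta)-J(q)\|=o_{\mathbb P}(1).\tag{7}$$
Fix an input. Backpropagation computes
$$b_D=1,\qquad g_j=m^{-1/2}A_{j+1}^\top b_{j+1},\qquad b_j=\sigma'(z_j)\odot g_j.$$
The blocks of the gradient are $b_1x^\top$ and $m^{-1/2}b_jh_{j-1}^\top$. We have $\|A_j\|_{\rm op}=O_{\mathbb P}(\sqrt m)$ and $\|h_j\|^2/m\to1$. In particular, all $g_j$ and $b_j$ have norm $O_{\mathbb P}(1)$.

Homogeneity gives $g_j\cdot h_j=z_D$, so the component of $g_j$ along $h_j$ has norm $O_{\mathbb P}(m^{-1/2})$. Given $A_1,\dots,A_j$, replace $A_{j+1}$ by $A_{j+1}O$, where $O$ is orthogonal and fixes $h_j$. This preserves the law and the forward pass, and sends $g_j$ to $O^\top g_j$. The remaining component of $g_j$ therefore has uniform direction in $h_j^\perp$, and
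$$\|g_j\|_\infty=O_{\mathbb P}\big(\sqrt{\log m/m}\big).\tag{8}$$

By forward induction, a perturbation of norm at most $R$ changes each vector $z_j$ by $O_{\mathbb P}(1)$, uniformly in the perturbation. A coordinate can change its value of $\sigma'$ only if it has size at most $m^{-1/3}$ or moves by more than $m^{-1/3}$. There are $O_{\mathbb P}(m^{2/3})$ coordinates of each kind. By (8), the restriction of $g_j$ to them has norm $o_{\mathbb P}(1)$.

Backward induction now shows that all $g_j$ and $b_j$ change by $o_{\mathbb P}(1)$, which proves (7). It follows that $f(q+\delta)=f(q)+J(q)\delta+o_{\mathbb P}(1)$ uniformly on the ball.

**Step 3: correlation of the Jacobians.** Let $X(w)$ be an entry of $J(q_t)J(q)^\top$, and let $x_m$ be its median. By Gaussian concentration, with probability at least $1-2e^{-R^2/2}$ the point $w$ lies within distance $R$ of both $\{X\le x_m\}$ and $\{X\ge x_m\}$. Since $R$ is arbitrary, (7) gives $X-x_m=o_{\mathbb P}(1)$. The variable $X$ is bounded in $L^2$, so (5) identifies the limit:
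$$J(q_t)J(q)^\top=\psi'(\cos t)+o_{\mathbb P}(1).\tag{9}$$

**Step 4: one kick.** Let $w'=\mathsf B_\tau w$ and $\rho=\tau\nabla\Phi(f(q))$. The kick moves $q_t$ by $-\sin t\,J(q)^\top\rho$, which has norm $O_{\mathbb P}(1)$. Steps 2 and 3 give
$$F_{w'}(t)=F_w(t)+K'(t)\rho+o_{\mathbb P}(1).\tag{10}$$

We next justify differentiating (10). Given $q$, the kick translates the Gaussian vector $p$. By Cauchy–Schwarz, for every event $E$,
$$\mathbb P(w'\in E)\le\mathbb P(\|J^\top\rho\|>R)+e^{R^2/2}\,\mathbb P(w\in E)^{1/2}.\tag{11}$$
So the approximation (6) also holds in probability with $w'$ in place of $w$. Take difference quotients in (10), let $m\to\infty$, and then let $h\to0$. This yields
$$V_{w'}(t)=V_w(t)+K''(t)\rho+o_{\mathbb P}(1).\tag{12}$$

**Step 5: the trajectory.** Now let $q\sim P$. The limit in Step 1 is then reweighted by the bounded continuous function $e^{-\Phi(u_0)}$.

Let $w_k$ be the state just before the kick at time $t_k$. Rotations preserve the Gaussian law. By (1), (11) and induction, any sequence of events with vanishing Gaussian probability also has vanishing probability for $w_k$. Hence (7)–(10) and (12) apply at every kick.

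Iterating (10) and (12) shows that, up to $o_{\mathbb P}(1)$, the outputs $F_{w_k}(0)$ obey (2) with $u_k=F_w(t_k)$, and
$$V_{w_k}(0)=V_w(t_k)+\sum_{j<k}K''(t_k-t_j)\rho_j+o_{\mathbb P}(1).$$
Rotations conserve $\frac12\|w\|^2$. The kick at $t_k$ changes it by
$$-\rho_k\cdot V_{w_k}(0)+\tfrac12\rho_k^\top JJ^\top\rho_k,$$
and $JJ^\top\to\psi'(1)=-K''(0)$. Adding the change in $\Phi$ gives (3), by the continuous mapping theorem.

Finally, reversibility and volume preservation give $\mathbb E[e^{-\Delta H}\varphi(\Delta H)]=\mathbb E\varphi(-\Delta H)$ for continuous, compactly supported $\varphi$. Passing to the limit and letting $\varphi\uparrow1$ yields $\mathbb Ee^{-\Delta}=1$. ∎

### A.4 Proof of Lemma 3.4

**A lower bound on the variance.** We first show that
$$\Sigma\ge c\Lambda\sum_k(\mathbf 1\cdot\rho_k)^2.\tag{13}$$
Reweighting by a function of $u_0$ does not change the law of $v$ given $u$. We may therefore treat $\rho$ as deterministic and work under the Gaussian law, where
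$$\Sigma=\min_{(a_k)}\operatorname{Var}\sum_k(\rho_k\cdot v_k+a_k\cdot u_k).$$
Write $F=\sum_\nu M_\nu^{1/2}W_\nu$, where all components of all the $W_\nu$ are independent, and those of $W_\nu$ have covariance $\cos^\nu t$.

For one such component $W$, consider the covariance matrix of $(W(t_k),\nu^{-1/2}\dot W(t_k))_k$. Its diagonal $2\times2$ blocks are the identity. By (4), the other blocks have entries at most $Ce^{-\nu\sin^2(t_k-t_j)/4}$ in absolute value.

Nonresonance makes the $t_k$ $\eta$-separated modulo $\pi$. The off-diagonal row sums are thus at most $C\sum_{i\ge1}e^{-c\nu\eta^2i^2}$. For $\nu\ge x:=C_0\eta^{-2}$ with $C_0$ large, this is at most $\frac12$, so the matrix is $\succeq\frac12I$. Therefore
$$\Sigma\ge\frac12\sum_k\rho_k^\top\Big(\sum_{\nu\ge x}\nu M_\nu\Big)\rho_k.$$

Using $Z_D\ge Z_{D-1}$ and conditioning on the first $D-1$ generations,
$$\sum_{\nu\ge x}\nu M_\nu\succeq\mathbb E\big[Z_{D-1}1_{\{Z_{D-1}\ge x\}}\,\kappa(G)^{\circ Y_{D-1}}\big].$$
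Since $\kappa(0)=\gamma$, the Schur product theorem gives $\kappa(G)^{\circ y}\succeq\gamma^y\mathbf 1\mathbf 1^\top$. The inputs are distinct, so the off-diagonal entries of $\kappa(G)$ lie in $(-1,1)$, and $\kappa(G)^{\circ y}\to I$ as $y\to\infty$. Together these facts give $\kappa(G)^{\circ y}\succeq c\mathbf 1\mathbf 1^\top$ for all integers $y\ge0$.

Finally, $x\ge D^3$, so Lemma 3.2 gives $\Gamma_{D-1}(x)\ge cD^{5/2}\eta\ge c\Lambda$. This proves (13).

**A lower bound on the kicks.** Choose $f^*=b\mathbf 1$ with $\beta:=|\mathbf 1\cdot\nabla\Phi(f^*)|>0$. Let $\mathcal B$ be the ball around $f^*$ with a small constant radius $\delta$.

We have $K(0)\succeq\mathbb P(Y_D=0)\mathbf 1\mathbf 1^\top\succeq\gamma\mathbf 1\mathbf 1^\top$. Before reweighting, $u_0$ is therefore $\sqrt\gamma\,g\mathbf 1$, with $g$ standard normal, plus an independent centered Gaussian vector of bounded covariance. The reweighting density is at most $C$ everywhere and at least $c$ on $\mathcal B$. Hence $c\le\mathbb P(u_0\in\mathcal B)\le\frac12$ for small $\delta$, and $\partial\mathcal B$ has probability zero.

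Let $k_*=\lfloor\theta\min\{T,1\}/\epsilon\rfloor$, and write $\operatorname{avg}$ for the average over $0\le k\le k_*$. Since $\|K'\|_\infty\le C$, the coordinates of $u_k-u_0$ have Gaussian variance at most $C\theta$. Jensen's inequality gives
$$\mathbb E\exp\big(c\operatorname{avg}\|u_k-u_0\|^2/\theta\big)\le C.$$
So $\operatorname{avg}\|u_k-u_0\|\le\delta$ except with probability $Ce^{-c/\theta}$.

Suppose that this holds and that $u_0\in\mathcal B$. If $k_*\ge1$, then $\epsilon(k_*+1)\le2\theta$, and (2) gives
$$\|f_k-u_k\|\le C\theta\big(1+\operatorname{avg}\|f_j-f^*\|\big)\qquad(k\le k_*).$$
This bound is trivial if $k_*=0$. For $\theta\le\theta_0$ it follows that $\operatorname{avg}\|f_k-f^*\|\le3\delta$. As $\nabla\Phi$ is Lipschitz and $\delta$ is small, $\operatorname{avg}|\mathbf 1\cdot r_k|\ge\beta/2$. Therefore
$$\sum_k(\mathbf 1\cdot\rho_k)^2\ge c\epsilon^2(k_*+1)\ge c\,\theta\min\{T,1\}\,\epsilon.$$
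Combining this with (13) proves the lemma. ∎

### A.5 Proof of Theorem 3.5

By Proposition 3.3,
$$\mathrm{Rej}=\mathbb E(1-e^{-\Delta})_+=\tfrac12\mathbb E|1-e^{-\Delta}|.$$
For $T\le3$ we have $\lambda\asymp T\epsilon\Lambda$. It suffices to show that $\mathrm{Rej}\asymp\min\{1,\sqrt\lambda\}$.

**Lower bound.** Take $\theta$ to be a small constant in Lemma 3.4. Then $\Sigma\ge c\lambda$ with probability at least $c$. Whatever its mean, a Gaussian of variance $\Sigma$ has absolute value at least $\sqrt\Sigma/2$ with probability at least $\frac12$. The bound follows from $|1-e^{-x}|\ge c\min\{1,|x|\}$.

**Upper bound.** Pinsker's inequality for the probability measures $\mathbb P$ and $e^{-\Delta}\mathbb P$ gives $\mathrm{Rej}^2\le\frac12\mathbb E\Delta$. We will show that
$$\mathbb E\Delta\le C(T\epsilon\Lambda+\epsilon^2D).\tag{14}$$
This suffices, because $T\ge\max\{\epsilon,D^{-3/2}\}$ implies $\epsilon^2D\le T\epsilon\Lambda$.

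Since $\|K'\|_\infty\le C$ and $T\le3$, the discrete Gronwall inequality applied to (2) gives
$$\|f_k\|\le C\Big(1+\|u_k\|+\epsilon\sum_{j<k}\|u_j\|\Big),\qquad\sum_j\Big\|\frac{\partial r_k}{\partial u_j}\Big\|\le C.\tag{15}$$
In particular, the third moments of $f_k$ and $r_k$ are bounded.

Let $\langle\cdot\rangle_k$ denote the average over $t\in I_k=[t_k-\epsilon,t_k+\epsilon]\cap[0,T]$. Interpolate the $f_k$ by
$$\tilde f(t)=F(t)+\sum_{t_j<t}K'(t-t_j)\rho_j,$$
which has no jumps because $K'(0)=0$. The trapezoidal rule gives
$$\Phi(f_{k+1})-\Phi(f_k)=\tfrac12(r_k+r_{k+1})\cdot(f_{k+1}-f_k)+O(\|f_{k+1}-f_k\|^3).$$
The main terms sum to $\sum_k\rho_k\cdot\langle\tilde f'\rangle_k$. Substituting into (3),
$$\Delta=\sum_k\rho_k\cdot X_k+\sum_{j\le k}\rho_k^\top E_{kj}\rho_j+O\Big(\sum_k\|f_{k+1}-f_k\|^3\Big),$$
where $X_k=\langle\dot F\rangle_k-v_k$ and
$$E_{kj}=\big\langle K''(t-t_j)1_{\{t>t_j\}}\big\rangle_k-\big(1_{\{j<k\}}+\tfrac121_{\{j=k\}}\big)K''(t_k-t_j).$$
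We bound the three sums using Lemma 3.2(b).

*The linear sum.* Write $\mathbb E[r_k\cdot X_k]$ as a Gaussian expectation that includes the reweighting density, and integrate by parts. The density is bounded and its gradient has linear growth. So (15) gives
$$|\mathbb E[r_k\cdot X_k]|\le C\max_j\big\|\langle K'(t-t_j)\rangle_k-K'(t_k-t_j)\big\|.$$
The right side is always at most $C\epsilon D$. For $0<k<L$ the interval $I_k$ is symmetric, so it is also at most $C\epsilon^2D^{5/2}$. The total contribution is at most $C(T\epsilon\Lambda+\epsilon^2D)$.

*The quadratic sum.* We have $\|E_{kk}\|\le CD$, and $\|E_{kj}\|\le\int_{I_k}\|K'''(t-t_j)\|\,dt$ for $j<k$. Thus $\sum_j\|E_{kj}\|\le CD$, and each value of $k$ contributes at most $C\epsilon^2D$ in expectation. This gives the bound $CT\epsilon D$.

For a second bound, consider the even function
$$E(t)=\frac1{2\epsilon}\int_{-\epsilon}^\epsilon K''(t+s)\,ds-K''(t),$$
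whose values are symmetric matrices. For $0<k<L$ we have $E_{kj}=E(t_k-t_j)$ when $j<k$, and $E_{kk}=\frac12E(0)$. The preceding row bound also holds for $E$. Up to an error of expected size $C\epsilon^2D$ from $k\in\{0,L\}$, the quadratic sum therefore equals
$$Q=\frac12\sum_{j,k}\rho_k^\top E(t_k-t_j)\rho_j.$$
The Fourier coefficients of $E$ satisfy
$$\|\widehat E(\omega)\|=\omega^2\Big(1-\frac{\sin\omega\epsilon}{\omega\epsilon}\Big)\|\widehat K(\omega)\|\le\frac{CD^{5/2}\epsilon^2}{1+\epsilon^2\omega^2}.$$
For $|t|\le3$, Poisson summation gives
$$\sum_{\omega\in\mathbb Z}\frac{e^{i\omega t}}{1+\epsilon^2\omega^2}=\frac\pi\epsilon\sum_{l\in\mathbb Z}e^{-|t+2\pi l|/\epsilon}\le\frac C\epsilon e^{-|t|/\epsilon}.$$
Consequently
$$|Q|\le\sum_\omega\|\widehat E(\omega)\|\,\Big\|\sum_k\rho_ke^{i\omega t_k}\Big\|^2\le CD^{5/2}\epsilon\sum_{j,k}e^{-|k-j|}\|\rho_j\|\|\rho_k\|,$$
and $\mathbb E|Q|\le CT\epsilon^2D^{5/2}$. The smaller of our two bounds is at most $C(T\epsilon\Lambda+\epsilon^2D)$.

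*The cubic sum.* By (2), the $L^3$ norm of $f_{k+1}-f_k$ is at most
$$C\epsilon\|K''\|_\infty^{1/2}+C\epsilon\|K''\|_1\le C\epsilon\sqrt D.$$
By (15) it is also at most $C$. Since $\min\{1,\epsilon\sqrt D\}^3\le\epsilon^2\Lambda$, the $L$ terms contribute at most $CT\epsilon\Lambda$. This proves (14). ∎

### A.6 Proof of Theorem 3.6

**Part (a).** Let $C_1\ge1$ be a large constant, and suppose that
$$\ell L\le\frac{D}{100\,C_1\log^2D}.$$
In particular $\ell\le D$. When $L>D$ only $\ell=0$ is allowed, so we may assume $L\le D$.

Suppose that no $m_0(D)$ exists. Then there is a sequence of counterexamples with $m\to\infty$. Passing to a subsequence, $L$ is constant, $\epsilon$ converges, and the same one of the following two cases holds throughout. In each case we obtain a contradiction.

*Large steps: $\min\{T,1\}\,\epsilon D\ge C_1\log^2D$.* Then $\epsilon\ge1/D$, so $\Lambda=D$. The limiting tuning is nonresonant and has $\lambda\ge C_1\log^2D$.

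Since $\Delta$ is conditionally Gaussian,
$$\mathbb E[\min\{1,e^{-\Delta}\}\mid u]\le\mathbb E[e^{-\Delta/2}\mid u]=e^{-\Sigma/8}\,\mathbb E[e^{-\Delta}\mid u]^{1/2}.$$
The last factor has expectation at most one. Lemma 3.4 with $\theta=\lambda^{-1/2}$ therefore gives
$$\mathbb E\big[\min\{1,e^{-\Delta}\};\,u_0\in\mathcal B\big]\le Ce^{-c\sqrt\lambda}\le\tfrac12D^{-2},$$
once $C_1$ is large.

Let $\mathcal A=\{q:f(q)\in\mathcal B\}$. By Proposition 3.3, for large $m$ we have $c\le P(\mathcal A)\le0.6$, and a stationary iteration moves from $\mathcal A$ to its complement with probability at most $D^{-2}$.

Start the chain from $P(\cdot\mid\mathcal A)$. By a union bound for the stationary chain, it leaves $\mathcal A$ within $\ell$ iterations with probability at most $\ell D^{-2}/P(\mathcal A)$. This is below $0.1$ for $D\ge C$. The distance from $P$ is then at least $0.3$.

*Small steps: $\min\{T,1\}\,\epsilon D<C_1\log^2D$.* If $T\ge1$, then $L\ge1/\epsilon>D/(C_1\log^2D)$, which forces $\ell=0$. If $T<1$, then $\ell T^2=(\ell L)T\epsilon\le0.01$. So $\ell T^2\le0.01$ in either case.

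Let $\xi$ be an entry of $A_1$, and let $p_\xi$ be its momentum. By (8), the corresponding column of $J$ is $o_{\mathbb P}(1)$. By (7), setting $\xi$ to zero changes $f$ by $o_{\mathbb P}(1)$. Hence $\xi$ is asymptotically standard normal under $P$.

By Step 5 of Appendix A.3, each kick changes $p_\xi$ by $o_{\mathbb P}(1)$. The proposed value of $\xi$ is therefore
$$\xi\cos T+p_\xi\sin T+o_{\mathbb P}(1).$$
Let $\varphi(q)=\min\{1,\xi_+\}$, and let $(q^{(i)})$ be the stationary chain. Rejection can only reduce the change in $\varphi$, so
$$\mathbb E\big(\varphi(q^{(1)})-\varphi(q^{(0)})\big)^2\le2(1-\cos T)+o(1)\le T^2+o(1).$$
The chain is reversible, and $1-x^\ell\le\ell(1-x)$ on $[-1,1]$. The spectral theorem then gives
$$\mathbb P\big(\xi^{(0)}\ge1,\ \xi^{(\ell)}\le0\big)\le\mathbb E\big(\varphi(q^{(\ell)})-\varphi(q^{(0)})\big)^2\le0.01+o(1).$$

For large $m$ we have $P(\xi\ge1)>0.15$. Started from $P(\cdot\mid\xi\ge1)$, the chain thus gives $\{\xi\le0\}$ probability at most $0.1$ after $\ell$ iterations. Since $P(\xi\le0)\to\frac12$, its distance from $P$ exceeds $1/4$.

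Both initial laws have density at most $C$ relative to $P$, which proves (a).

**Part (b).** The proposal is $q'=p\sim P_0$, and $\Delta H=\Phi(f(q'))-\Phi(f(q))$. Since $\Phi\ge0$, the acceptance probability is at least $e^{-\Phi(f(q'))}$. By (1), the transition law from every point dominates $cP$. Doeblin's argument gives the bound $(1-c)^\ell$. ∎
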